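# The Minimax Regret of Contextual Bandits with Realized-Cost Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In dosage selection, a larger action increases both the mean and the variability of the toxicity it causes. Dragazis and Pacchiano (2026) model this as a contextual bandit with a continuous action and a stage-wise constraint on the realized cost. For linear models they prove regret $O(d\sqrt T\log T)$. We improve this bound and determine the minimax regret up to universal constants, for long horizons and thresholds that lie well inside the range of possible costs. Apart from an iterated logarithm, which we also determine, the rate is $d\sqrt{T\log T}$ for adaptive contexts and $\sqrt{dT\log T\cdot\min\{d,\log T\}}$ for oblivious or i.i.d. contexts. If the learner must control its realized cost but need not stay inside the benchmark's feasible set, regret $O(\sqrt{dT\log T})+\widetilde O(d^2)$ is achievable even for adaptive contexts. One algorithm, running in $O(d^2)$ time per round, attains all three rates. We also give an extension to general function classes.

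## 1 Introduction

Contextual bandits describe a learner that sees side information, acts, and learns from the outcome [16]. In clinical trials and control problems the outcome includes a cost, and a large cost in one round cannot be offset in another. Safe linear bandits therefore impose a constraint in every round, usually on the expected cost [2, 18].

Dragazis and Pacchiano [8] constrain the realized cost instead. In their model a scalar action multiplies both the means and the noise of the two signals. An action is *feasible* if a sub-Gaussian tail bound certifies that its cost is at most $\tau$ with probability $1-\delta$. Their main theorem gives an algorithm that, with probability $1-\delta'$, plays only feasible actions and has regret
$$O\Big((1+1/\tau)\,d\sqrt{T\log T\,\log(T/\delta')}\Big).$$
They call this rate optimal by reference to the lower bound for linear bandits. That bound does not apply here, because the learner does not choose the direction in which it observes the parameters. This leaves the following question.

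> *How much regret does stage-wise safety actually require in this model?*

We answer it with an algorithm that we call *Deflated Pessimism*. Every positive action reveals the same information, so we estimate the reward without optimism. For the cost, we keep a confidence ellipsoid whose radius stays fixed while its matrix is occasionally divided by four. The table gives the rates for fixed noise levels and confidence parameters. In every row, the bound of [8] is $(1+1/\tau)d\sqrt T\log T$.

| Contexts | Requirement | Our regret | Lower bound |
|---|---|---|---|
| adaptive | feasible actions | $\big(1+\tau^{-1}\sqrt{d+\log\log T}\big)\sqrt{dT\log T}$ | matching |
| oblivious | feasible actions | $\big(1+\tau^{-1}\sqrt{\min\{d,\log T\}+\log\log T}\big)\sqrt{dT\log T}$ | matching |
| adaptive | realized cost only | $\sqrt{dT\log T}+\widetilde O(d^2/\tau)$ | matches the first term |

Several related results are known without constraints. Fixed-design confidence intervals save a factor $\sqrt d$ for oblivious contexts [3, 6]. Li, Wang and Zhou [17] showed that geometrically growing contexts force a factor $\sqrt{\log T}$. The rate $d\sqrt{T\log T}$ is attained by Feel-Good Thompson sampling [22] and, up to iterated logarithms, by LinUCB on curved action sets [5]. Neither result supplies narrower confidence intervals for arbitrary contexts, which is what safety requires. Lattimore [15] showed, in continuous time, that the usual confidence radius cannot be improved in the norm of the design matrix; we change the norm. Jin [14] separated adaptive from oblivious action sets by hiding the posterior error in a random-looking action, and our adaptive lower bound borrows that device.

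Our contributions are the following:

- We improve the main theorem of [8] under its own assumptions, and gain a further factor of up to $\sqrt{d/\log T}$ for oblivious contexts (Theorem 2).
- We prove lower bounds that match in the dimension, horizon, threshold, confidence level and both noise levels (Theorem 3).
- We keep the realized-cost guarantee and the benchmark of [8] while reducing the regret due to safety to a polylogarithmic function of $T$ (Theorem 4).
- For general classes, we remove the eluder dimension of the reward class. For convex cost classes and oblivious contexts, we also remove the log-cardinality of the cost class (Theorem 5).

## 2 Model and Problem Formulation

**Notation.** We write $\|x\|$ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$ and $u_+=\max\{u,0\}$. The standard basis vectors are $\mathbf e_1,\dots,\mathbf e_d$. From here on, $O$, $\gtrsim$ and $\asymp$ hide only universal constants.

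In round $t\le T$ the learner sees $X_t\in\mathbb R^d$ and picks $\alpha_t\in[0,1]$. It then observes
$$R_t=g(\alpha_t)(r_t+\xi^r_t),\qquad C_t=g(\alpha_t)(c_t+\xi^c_t),$$
where $r_t=\langle X_t,\theta^*\rangle$ and $c_t=\langle X_t,\mu^*\rangle$. The response curve $g$ is a known increasing bijection of $[0,1]$, so we treat $z_t=g(\alpha_t)$ as the action. If $z_t>0$, the learner can compute $Y^r_t=R_t/z_t$ and $Y^c_t=C_t/z_t$.

### 2.1 Assumptions

**Assumption 1 (Sub-Gaussian noise).** There is a filtration $(\mathcal H_t)$ such that $X_t,z_t$ are $\mathcal H_{t-1}$-measurable and $\xi^r_t,\xi^c_t$ are $\mathcal H_t$-measurable. For known $\sigma_r,\sigma_c$ and all $s\in\mathbb R$,
$$\mathbb E[e^{s\xi^r_t}\mid\mathcal H_{t-1}]\le e^{s^2\sigma_r^2/2},\qquad \mathbb E[e^{s\xi^c_t}\mid\mathcal H_{t-1}]\le e^{s^2\sigma_c^2/2}.$$

**Assumption 2 (Boundedness and positive threshold).** We have $\|\theta^*\|,\|\mu^*\|,\|X_t\|\le1$ and $\tau>0$.

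General norm bounds reduce to these by rescaling. We take $T\ge3$. Since a sub-Gaussian constant can always be increased, we also take $\sigma_r,\sigma_c\ge1/T$. Throughout,
$$G=d\log(1+T^3)\le4d\log T.$$

Contexts subject only to these assumptions are *adaptive*. They are *oblivious* if $X_1,\dots,X_T$ are $\mathcal H_0$-measurable. This covers fixed sequences and random sequences drawn independently of the noise. In both cases the contexts may depend on the parameters, and the learner sees them one at a time.

### 2.2 Constraint Formulation

For a known margin $b>0$, an action $z\in[0,1]$ is *feasible* in round $t$ if $z(c_t+b)\le\tau$. Equivalently, $z\le h(c_t)$, where
$$h(u)=\frac{\tau}{\max\{\tau,\,u+b\}}.$$
The function $h$ is nonincreasing and $1/\tau$-Lipschitz, with values in $(0,1]$. Regret is measured against the best feasible action:
$$\mathcal R(T)=\sum_{t=1}^T\big[h(c_t)(r_t)_+-z_tr_t\big].$$

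The choice in [8] is $b=\sigma_c\sqrt{2\log(1/\delta)}$. By the Chernoff bound, feasibility then implies the *realized-cost guarantee*
$$\mathbb P(C_t\le\tau\mid\mathcal H_{t-1})\ge1-\delta.\tag{1}$$
The converse fails, because the Chernoff bound is never exact.

**Lemma 1.** *Let $\delta\le0.1$, $b=\sigma_c\sqrt{2\log(1/\delta)}$ and $\gamma_\delta=\sigma_c\delta/(3\sqrt{2\log(1/\delta)})$. If $z_t\le h(c_t-\gamma_\delta)$, then (1) holds.*

We use this lemma only in Section 5.3. Elsewhere $b$ is arbitrary and we require feasibility. The proofs of our results are in the appendix.

## 3 Proposed Algorithm

Our algorithm always plays a positive action, so every round is informative. It predicts the reward by ridge regression:
$$\Sigma_t=\sigma_r^2I+\sum_{s<t}X_sX_s^\top,\qquad \hat\theta_t=\Sigma_t^{-1}\sum_{s<t}X_sY^r_s,\qquad \hat r_t=\langle X_t,\hat\theta_t\rangle.$$
The cost estimate is based on the self-normalized inequality.

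**Theorem 1 (Theorem 1 in [1]).** *Let $(x_s)$ be predictable, let $(\xi_s)$ be adapted and conditionally $\sigma$-sub-Gaussian, and fix $A\succ0$. Put $\bar V_n=A+\sum_{s\le n}x_sx_s^\top$. With probability at least $1-\delta_0$, for all $n$,*
$$\Big\|\sum_{s\le n}x_s\xi_s\Big\|^2_{\bar V_n^{-1}}\le\sigma^2\Big(\log\frac{\det\bar V_n}{\det A}+2\log\frac1{\delta_0}\Big).$$

Over the whole horizon the determinant term can be of order $d\log T$. We apply the theorem only over *epochs* in which it is $O(d)$. The confidence radius at most doubles during an epoch, and dividing the matrix by four restores it. Epochs are long enough that this division undoes at most half of the growth of the log-determinant.

The radius is set by a parameter $\ell$. For adaptive and oblivious contexts, respectively, we take
$$\ell_{\rm ad}=d+\log\frac{8\log T}{\delta'},\qquad \ell_{\rm ob}=\min\Big\{\ell_{\rm ad},\ \log\frac{4T}{\delta'}\Big\}.\tag{2}$$

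**Algorithm 1: Deflated Pessimism**

*Input:* $T,\tau,b,\sigma_r,\sigma_c,\ell$, and a shift $\gamma\ge0$, which is zero except in Section 5.3.

Set $\beta=2\sigma_c\sqrt\ell$, $\hat\mu_1=0$ and $V_1=A=\beta^2I$. For $t=1,\dots,T$:

1. Observe $X_t$. Compute $U_t=\langle X_t,\hat\mu_t\rangle+2\beta\|X_t\|_{V_t^{-1}}$ and $\bar z_t=h(U_t-\gamma)$.
2. Play $z_t=\bar z_t$ if $\hat r_t\ge0$, and $z_t=\bar z_t/T$ otherwise.
3. With $\omega_t=1/\max\{1,\|X_t\|_{V_t^{-1}}\}$, set
$$V_t^+=V_t+\omega_t^2X_tX_t^\top,\qquad \hat\mu_{t+1}=\hat\mu_t+\omega_t^2(V_t^+)^{-1}X_t\big(Y^c_t-\langle X_t,\hat\mu_t\rangle\big).$$
4. If $\det V_t^+\ge16^d\det A$, *deflate*: set $V_{t+1}=V_t^+/4$ and $A\leftarrow V_{t+1}$, and start a new epoch. Otherwise set $V_{t+1}=V_t^+$.

With rank-one updates, a round takes $O(d^2)$ operations. Determinant triggers [1], discounted least squares [19] and weights of the form $\omega_t$ [11] have each been used before for other purposes.

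### 3.1 Construction of the Estimated Feasible Set

The estimated feasible set is $[0,h(U_t)]$. We first show that deflation changes the elliptic potential bound by only a constant factor.

**Lemma 2.** *Let $q_t=\min\{1,\|X_t\|^2_{V_t^{-1}}\}$. For every context sequence, $\sum_tq_t\le3G$ and there are at most $4\log T$ epochs.*

Next, $U_t$ is a valid upper bound on the mean cost, so the estimated set contains only feasible actions.

**Lemma 3.** *With $\ell$ as in (2), with probability at least $1-\delta'/2$,*
$$0\le U_t-c_t\le4\beta\|X_t\|_{V_t^{-1}}\qquad\text{for all }t\le T.\tag{3}$$

## 4 The "Good Event"

The cost estimate must be valid in every round, whereas the reward estimate need only be accurate on average. Let $\varepsilon_t=\hat r_t-r_t$, and define two events:

- $\mathcal E_\mu$ is the event (3).
- $\mathcal E_\theta$ is the event $\sum_t\min\{1,|\varepsilon_t|\}\le2G+3\sigma_r\sqrt{T(G+3\log(4/\delta'))}$.

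**Lemma 4.** *We have $\mathbb P(\mathcal E_\mu\cap\mathcal E_\theta)\ge1-\delta'$.*

## 5 Regret Analysis – Linear Case

We split the regret at the largest action that the algorithm allows itself:
$$\mathcal R(T)=\sum_{t=1}^T\underbrace{\big[\bar z_t(r_t)_+-z_tr_t\big]}_{\text{Term 1: sign of the reward}}+\sum_{t=1}^T\underbrace{\big[h(c_t)-\bar z_t\big](r_t)_+}_{\text{Term 2: certifying safety}}.$$

### 5.1 Analysis of the Regret

**Lemma 5.** *In every round, Term 1 is at most $\min\{1,|\varepsilon_t|\}+1/T$, and Term 2 is at most $\min\{1,(U_t-\gamma-c_t)_+/\tau\}$.*

Summing these bounds on the good event gives our upper bound.

**Theorem 2.** *Run Algorithm 1 with $\gamma=0$ and $\ell$ as in (2). With probability at least $1-\delta'$, every action played is feasible and*
$$\mathcal R(T)\le3\sigma_r\sqrt{T\big(G+3\log(4/\delta')\big)}+\frac{14\sigma_c}{\tau}\sqrt{\ell\,GT}+5G+1.$$

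### 5.2 Matching Lower Bounds

Say that a possibly randomized learner *achieves* $\bar R$ if, on every instance, with probability at least $1-\delta'$ all its actions are feasible and $\mathcal R(T)\le\bar R$. Let $\mathfrak R_{\rm ad}$ and $\mathfrak R_{\rm ob}$ be the infima of the achievable values for adaptive and oblivious contexts.

Put $\tau_0=\min\{\tau,1\}$ and
$$Q=\big(d+\log(1/\delta')\big)\max\{\sigma_r,\ 1/\sigma_r,\ \sigma_c/\tau_0,\ 1/\sigma_c\}.$$
For a sufficiently large universal constant $C_0$, the lower bounds assume
$$d\ge3,\qquad\delta'\le10^{-3},\qquad|\tau-b|\le\tfrac12,\qquad T\ge C_0Q^3.\tag{4}$$
Some condition on $\tau-b$ is needed, since the constraint is vacuous when $\tau\ge b+1$.

**Proposition 1.** *Assume (4). For every learner there is an oblivious instance, in which all actions are feasible, such that with probability greater than $\delta'$,*
$$\mathcal R(T)\gtrsim\sigma_r\sqrt{T\big(d\log T+\log(1/\delta')\big)}.$$

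**Proposition 2.** *Assume (4). For $\bullet\in\{{\rm ad},{\rm ob}\}$, we have $\mathfrak R_\bullet\gtrsim(\sigma_c/\tau)\sqrt{\ell_\bullet\,dT\log T}$.*

Together with Theorem 2, these determine the minimax regret.

**Theorem 3.** *Assume (4). For $\bullet\in\{{\rm ad},{\rm ob}\}$,*
$$\mathfrak R_\bullet\asymp\sigma_r\sqrt{T\Big(d\log T+\log\frac1{\delta'}\Big)}+\frac{\sigma_c}{\tau}\sqrt{\ell_\bullet\,dT\log T},$$
*where*
$$\ell_{\rm ad}\asymp d+\log\frac{\log T}{\delta'},\qquad \ell_{\rm ob}\asymp\min\{d,\log T\}+\log\frac{\log T}{\delta'}.$$

The extra factor of $\sqrt d$ for adaptive contexts is thus due entirely to safety. An adaptive environment can point one context along the learner's estimation error without being detected. The learner must then allow for this in every round.

### 5.3 Controlling Only the Realized Cost

In [8], feasibility serves as a sufficient condition for (1). If (1) itself is the requirement, Lemma 1 lets the algorithm absorb every confidence width below $\gamma_\delta$ at no loss.

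**Theorem 4.** *Let $\delta\le0.1$ and $b=\sigma_c\sqrt{2\log(1/\delta)}$. Run Algorithm 1 with $\gamma=\gamma_\delta$ and $\ell$ as in (2). With probability at least $1-\delta'$, guarantee (1) holds in every round and*
$$\mathcal R(T)\le3\sigma_r\sqrt{T\big(G+3\log(4/\delta')\big)}+\frac{48\sigma_c^2\,\ell\,G}{\tau\gamma_\delta}+5G+1.$$

For adaptive contexts and constant noise levels, this is $\widetilde O(\sqrt{dT}+d^2/(\tau\delta))$. Under (4), the first term is optimal by Proposition 1. The gain comes from the Chernoff margin in the benchmark. Proposition 2 uses Gaussian noise, so if $b$ is the exact Gaussian quantile, then (1) is equivalent to feasibility on its instances and that lower bound applies again.

## 6 Non-linear Rewards and Costs

Now let $r_t=\theta^*(X_t)$ and $c_t=\mu^*(X_t)$, where $\theta^*\in\mathcal F^r$ and $\mu^*\in\mathcal F^c$ belong to known classes of $[-1,1]$-valued functions. For finite classes with eluder dimensions $d^r$ and $d^c$, the bound in [8] is of order
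$$\sqrt{d^rT\log|\mathcal F^r|}+\tau^{-1}\sqrt{d^cT\log|\mathcal F^c|}.$$
Related work on unknown constraints uses online regression together with the eluder dimension [21], or covering entropy for convex cost classes and i.i.d. contexts [12].

We keep the action rule of Algorithm 1, with $\gamma=0$, and replace its estimators. Let $\hat r_t$ be a median of $f(X_t)$ under the distribution on $\mathcal F^r$ given by
$$\pi_t(f)\propto\exp\Big(-\frac1{4\sigma_r^2}\sum_{s<t}(f(X_s)-Y^r_s)^2\Big).$$
For the cost we use an affine estimator, following Donoho [7]. Put $\bar\beta=2\sigma_c\sqrt{2\log(4T/\delta')}$. For $w\in\mathbb R^{t-1}$, let $L_w(f)=f(X_t)-\sum_{s<t}w_sf(X_s)$. Choose $w$ to minimize
$$\Gamma_t(w)=\bar\beta\|w\|+\sup_{f,f'\in\mathcal F^c}L_w(f-f'),$$
and set
$$U_t=\sum_{s<t}w_sY^c_s+\sup_{f\in\mathcal F^c}L_w(f)+\frac{\bar\beta}2\|w\|.$$

**Theorem 5.** *Let $\mathcal F^r$ be finite, let $\mathcal F^c$ be convex with eluder dimension $d^c\ge1$ at scale $1/T$, and let the contexts be oblivious. Put $\Lambda=\log(2|\mathcal F^r|/\delta')$. With probability at least $1-\delta'$, every action played is feasible and*
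$$\mathcal R(T)=O\Big(\sigma_r\sqrt{T\Lambda}+\Lambda+\frac{\sigma_c\sqrt{d^cT\log(T/\delta')}+d^c}{\tau}\Big).$$

The bound on the reward part also holds for adaptive contexts.

## 7 Conclusions

Under (4), we determined the minimax regret of the linear realized-cost model up to universal constants. Learning the reward costs $\sqrt{dT\log T}$ for either type of context. Certifying feasibility costs a further factor of $\sqrt\ell/\tau$, and $\ell$ depends on whether the contexts can react to past outcomes.

Our lower bounds do not cover horizons below order $d^3$ or thresholds far from $b$. Our upper bounds rely on the exact action scaling of the noise, which makes small actions fully informative. Finding the rates when measurement noise persists at small doses is a natural next step.

# Appendix

## A Constraint Formulation

### A.1 Proof of Lemma 1

Rescale so that $\sigma_c=1$. Then $e^{b^2/2}=1/\delta$ and $b\gamma_\delta=\delta/3$. Condition on $\mathcal H_{t-1}$.

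The function $\psi(v)=e^v-1-v$ is nonnegative, and increasing for $v\ge0$. Assumption 1 implies that the noise has mean zero, so $\mathbb E\psi(b\xi^c_t)\le(1-\delta)/\delta$.

For $\delta\le0.1$ we have $\delta(1+b^2)\le2/3$. Hence
$$\psi\big(b(b-\gamma_\delta)\big)\ge\frac{1-\delta/3}{\delta^2}-1-b^2\ge\frac{1-\delta}{\delta^2}.$$
Markov's inequality gives $\mathbb P(\xi^c_t>b-\gamma_\delta)\le\delta$. The hypothesis says that $z_t(c_t+b-\gamma_\delta)\le\tau$, so $C_t>\tau$ requires $\xi^c_t>b-\gamma_\delta$. ∎

### A.2 Proof of Lemma 2

We have $\det V_t^+=(1+q_t)\det V_t$. Let $D=\sum_t\log(1+q_t)$, and let $N$ be the number of deflations. Each completed epoch contributes at least $d\log16$ to $D$, so $Nd\log4\le D/2$.

Also $V_{T+1}\preceq(\beta^2+T)I$ and $\beta\ge1/T$. Therefore
$$\frac D2\le D-Nd\log4=\log\frac{\det V_{T+1}}{\det V_1}\le G.$$
It follows that $\sum_tq_t\le D/\log2\le3G$ and $N+1\le1+2G/(d\log16)\le4\log T$. ∎

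### A.3 Proof of Lemma 3

Put $\Delta_t=\hat\mu_t-\mu^*$, $\bar X_t=\omega_tX_t$ and $\bar\xi_t=\omega_t\xi^c_t$. Since $\omega_t\le1$ is predictable, $\bar\xi_t$ is conditionally $\sigma_c$-sub-Gaussian. Step 3 of the algorithm gives
$$V_t^+\Delta_{t+1}=V_t\Delta_t+\bar X_t\bar\xi_t.\tag{5}$$
It suffices to show that $|\langle X_t,\Delta_t\rangle|\le2\beta\|X_t\|_{V_t^{-1}}$ for all $t$.

**Case 1: $\ell=\ell_{\rm ad}$.** Let $t_0$ be the first round of the $j$-th epoch, if that epoch exists. Then $t_0-1$ is a stopping time and $A=V_{t_0}$ is $\mathcal H_{t_0-1}$-measurable. Since $q_t\le1$, we have $\det V_t^+\le2\cdot16^d\det A$ throughout the epoch.

Apply Theorem 1 conditionally on $\mathcal H_{t_0-1}$, with $\delta_0=\delta'/(8\log T)$. Except with probability $\delta_0$, every round $t$ of the epoch satisfies
$$\Big\|\sum_{s=t_0}^t\bar X_s\bar\xi_s\Big\|^2_{(V_t^+)^{-1}}\le\sigma_c^2\Big(\log2+d\log16+2\log\frac1{\delta_0}\Big)\le\beta^2.$$
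By Lemma 2 and a union bound, this holds in all epochs with probability at least $1-\delta'/2$.

On that event, summing (5) from $t_0$ to $t$ and using $V_t^+\succeq A$ gives
$$\|\Delta_{t+1}\|_{V_t^+}\le\|\Delta_{t_0}\|_A+\beta.$$
Suppose $\|\Delta_{t_0}\|_A\le\beta$, as is true in the first epoch. Then $\|\Delta_{t+1}\|_{V_t^+}\le2\beta$ throughout the epoch. Deflation halves this norm, so the supposition holds in the next epoch too. Thus $\|\Delta_t\|_{V_t}\le2\beta$ for all $t$, and Cauchy–Schwarz completes this case.

**Case 2: oblivious contexts and $\ell=\log(4T/\delta')$.** The weights and deflation times depend only on the contexts, so they are $\mathcal H_0$-measurable. Fix $t$. Unrolling (5) gives $\mathcal H_0$-measurable numbers $w_0,\dots,w_{t-1}\in(0,1]$, each a power of $1/4$, with
$$V_t=w_0\beta^2I+\sum_{1\le s<t}w_s\bar X_s\bar X_s^\top,\qquad V_t\Delta_t=-w_0\beta^2\mu^*+\sum_{1\le s<t}w_s\bar X_s\bar\xi_s.$$
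Since $V_t\succeq w_0\beta^2I$, the term containing $\mu^*$ contributes at most $\beta\|X_t\|_{V_t^{-1}}$ to $|\langle X_t,\Delta_t\rangle|$.

The rest of $\langle X_t,\Delta_t\rangle$ is a linear combination of the $\bar\xi_s$ with $\mathcal H_0$-measurable coefficients. Because $w_s^2\le w_s$, their squares sum to
$$\sum_{1\le s<t}w_s^2(X_t^\top V_t^{-1}\bar X_s)^2\le\|X_t\|^2_{V_t^{-1}}.$$
The combination therefore exceeds $\beta\|X_t\|_{V_t^{-1}}$ in absolute value with probability at most $2e^{-2\ell}\le\delta'/(2T)$. A union bound over $t$ finishes the proof. ∎

## B Good Event

### B.1 Proof of Lemma 4

By Lemma 3, it suffices to show $\mathbb P(\mathcal E_\theta)\ge1-\delta'/2$. We use the standard potential argument for online ridge regression (cf. [4]).

Write $\sigma=\sigma_r$, $\xi_t=\xi^r_t$, $p_t=\|X_t\|^2_{\Sigma_t^{-1}}$ and $L=\log(4/\delta')$. Then
$$\sum_t\log(1+p_t)=\log\frac{\det\Sigma_{T+1}}{\det\Sigma_1}\le G.$$
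Let $\Phi_t=\|\hat\theta_t-\theta^*\|^2_{\Sigma_t}$. The recursion $\hat\theta_{t+1}=\hat\theta_t+\Sigma_{t+1}^{-1}X_t(\xi_t-\varepsilon_t)$ gives
$$\Phi_{t+1}-\Phi_t=\varepsilon_t^2+2\varepsilon_t(\xi_t-\varepsilon_t)+\frac{p_t(\xi_t-\varepsilon_t)^2}{1+p_t}=\frac{p_t\xi_t^2+2\varepsilon_t\xi_t-\varepsilon_t^2}{1+p_t}.$$
Put $S=\sum_t\varepsilon_t^2/(1+p_t)$. Since $\Phi_1\le\sigma^2$,
$$S\le\sigma^2+\sum_t\frac{2\varepsilon_t\xi_t}{1+p_t}+\sum_t\frac{p_t\xi_t^2}{1+p_t}.$$

The sub-Gaussian exponential supermartingale with parameter $1/(4\sigma^2)$ bounds the first sum by $S/2+4\sigma^2L$, except with probability $\delta'/4$.

For the second sum, averaging Assumption 1 over a Gaussian value of $s$ gives $\mathbb E[e^{v\xi_t^2/(2\sigma^2)}\mid\mathcal H_{t-1}]\le(1-v)^{-1/2}$ for $v\in[0,1)$. Take $v=p_t/(1+p_t)$ and apply Markov's inequality to the resulting product supermartingale. This bounds the second sum by $\sigma^2(G+2L)$, except with probability $\delta'/4$.

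When both bounds hold, $S\le2\sigma^2(1+G+6L)\le4\sigma^2(G+3L)$. At most $G/\log2\le2G$ rounds have $p_t>1$. Over the other rounds, $\sum|\varepsilon_t|\le\sqrt{2TS}\le3\sigma\sqrt{T(G+3L)}$. ∎

## C Regret Analysis – Linear Case

### C.1 Proof of Lemma 5

If $\hat r_t$ and $r_t$ are both nonnegative, Term 1 is zero. If both are negative, it is at most $1/T$. Otherwise it is at most $|r_t|\le\min\{1,|\varepsilon_t|\}$.

The bound on Term 2 follows from $(r_t)_+\le1$, because $h$ is nonincreasing and $1/\tau$-Lipschitz with values in $(0,1]$. ∎

### C.2 Proof of Theorems 2 and 4

Work on $\mathcal E_\mu\cap\mathcal E_\theta$. By Lemma 5, Term 1 sums to at most
$$1+2G+3\sigma_r\sqrt{T(G+3\log(4/\delta'))}.$$
By Lemma 2, at most $3G$ rounds have $q_t=1$, and each contributes at most $1$ to Term 2. In every other round, Term 2 is at most $(4\beta\sqrt{q_t}-\gamma)_+/\tau$.

If $\gamma=0$, then $z_t\le h(U_t)\le h(c_t)$, so every action is feasible. The remaining sum is at most
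$$\frac{4\beta}\tau\sqrt{3GT}\le\frac{14\sigma_c}\tau\sqrt{\ell GT}.$$

If $\gamma=\gamma_\delta$, then $z_t\le h(c_t-\gamma_\delta)$, so Lemma 1 gives (1). Since $(v-\gamma)_+\le v^2/(4\gamma)$, the remaining sum is at most
$$\frac{4\beta^2}{\tau\gamma_\delta}\cdot3G=\frac{48\sigma_c^2\ell G}{\tau\gamma_\delta}.\qquad∎$$

### C.3 Proof of Proposition 1

Use independent Gaussian noise with variances $\sigma_r^2$ and $\sigma_c^2$, and take $\mu^*=-\mathbf e_1$. Every context below has first coordinate $1/2$. Thus $c_t+b=b-1/2\le\tau$, and all actions are feasible. We prove the two terms of the bound separately.

**The confidence term.** Let $\epsilon=(\sigma_r/2)\sqrt{\log(1/\delta')/T}$, which is at most $1/2$ by (4). Take $X_t=(\mathbf e_1+\mathbf e_2)/2$ and $\theta^*=\pm2\epsilon\mathbf e_2$. The KL divergence between the two laws of the interaction is at most $2T\epsilon^2/\sigma_r^2=\frac12\log(1/\delta')$.

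The Bretagnolle–Huber inequality [16, Theorem 14.2] states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$. It gives
$$\mathbb P_+\Big(\sum_tz_t\le T/2\Big)+\mathbb P_-\Big(\sum_tz_t>T/2\Big)\ge\frac{\sqrt{\delta'}}2>2\delta'.$$
So on one of the two instances, $\mathcal R(T)\ge\epsilon T/2$ with probability greater than $\delta'$.

**The dimension term.** We use geometrically growing contexts, as in [17]. Put
$$k=d-2,\quad J=\lfloor\tfrac18\log_3T\rfloor,\quad n=\Big\lfloor\frac T{kJ}\Big\rfloor,\quad\epsilon=\frac{\sigma_r}{3\sqrt n},\quad a_j=\epsilon\sqrt k\,3^j.$$
By (4), we have $J\ge1$, $n\ge T/(2kJ)$ and $a_J\le Q\sqrt J\,T^{-3/8}\le1/2$.

Draw independent uniform signs $s_{ij}$ for $i\le k$ and $j\le J$. Define
$$\vartheta_{i,j}=k^{-1/2}\sum_{l\le j}s_{il}3^{-l},\qquad\theta^*=\tfrac12\mathbf e_2+\sum_{i\le k}\vartheta_{i,J}\,\mathbf e_{i+2}.$$
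Run blocks $(i,j)$ of $n$ rounds each, in lexicographic order, with context
$$\tfrac12\mathbf e_1+a_j\big(\mathbf e_{i+2}-2\vartheta_{i,j-1}\mathbf e_2\big).$$
Leftover rounds use $\mathbf e_1/2$ and have zero regret. All norms are at most one, and the contexts are fixed once the signs are.

In block $(i,j)$ the mean reward is $\epsilon\sum_{l\ge j}s_{il}3^{j-l}$. It has sign $s_{ij}$ and magnitude in $[\epsilon/2,3\epsilon/2]$.

Fix the other signs and flip $s_{ij}$. No context changes up to the end of block $(i,j)$. Up to that time the mean reward changes only in the blocks $(i,l)$ with $l\le j$, where it moves by $2\epsilon3^{l-j}$. The KL divergence up to that time is thus at most
$$\frac{2n\epsilon^2}{\sigma_r^2}\sum_{l\le j}9^{l-j}\le\frac14.$$
By Pinsker's inequality, the total variation distance is at most $1/2$. Hence the expected average action in the block differs by at most $1/2$ between the two signs. Averaged over $s_{ij}$, the expected regret of the block is therefore at least $\frac{n\epsilon}2\cdot\frac12\cdot(1-\frac12)=n\epsilon/8$.

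Let $M=\epsilon nkJ$, so that $M\gtrsim\sigma_r\sqrt{dT\log T}$. We have $\mathbb E\mathcal R(T)\ge M/8$ and $0\le\mathcal R(T)\le3M/2$. Therefore $\mathbb P(\mathcal R(T)>M/16)\ge1/24>\delta'$, and the same holds for some fixed choice of signs. ∎

### C.4 Proof of Proposition 2

Write $\sigma=\sigma_c$ and $k=d-1\ge2$. Let $K>0$ satisfy $K^2\le d+\log(T/\delta')$, and put
$$\lambda=256(k+K^2),\qquad a^2=\frac{k\log T}{4T}.$$
Suppose that a learner achieves
$$\bar R=\frac{Ta\sigma K}{24\tau}=\frac{\sigma K}{48\tau}\sqrt{kT\log T}.\tag{6}$$
We derive a contradiction for each of three values of $K$.

**Step 1: a random oblivious instance.** Draw $\nu\sim N(0,I_k/\lambda)$. Independently, draw i.i.d. uniform unit vectors $u_1,\dots,u_T\in\mathbb R^k$. Starting from $P_1=\lambda I$, define
$$\tilde x_t=a\sigma P_t^{1/2}u_t,\qquad x_t=\tilde x_t\,\mathbf 1\{\|\tilde x_t\|\le\tau_0/4\},\qquad P_{t+1}=P_t+\sigma^{-2}x_tx_t^\top.$$
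With $c_0=\tau-b+\tau_0/8$, set
$$X_t=(3/4,\,x_t),\qquad\theta^*=\mathbf e_1,\qquad\mu^*=(4c_0/3,\,\nu).$$
The noise is independent Gaussian with variances $\sigma_r^2$ and $\sigma^2$. Since $|c_0|\le5/8$, each fixed $\nu$ with $\|\nu\|\le1/2$ gives a valid oblivious instance. Hence
$$\mathbb P(\|\nu\|\le1/2\text{ and some action is infeasible})\le\delta'.\tag{7}$$

Let $y_t=\langle x_t,\nu\rangle+\xi^c_t$. Let $\mathcal G_t$ be generated by $y_1,\dots,y_{t-1}$, all the $u_s$, all the reward noise, and the learner's random seed. The action $z_t$ is $\mathcal G_t$-measurable. Given $\mathcal G_t$, the law of $\nu$ is $N(m_t,P_t^{-1})$, where $m_t=\sigma^{-2}P_t^{-1}\sum_{s<t}x_sy_s$. Thus
$$W_t=P_t^{1/2}(\nu-m_t)\sim N(0,I_k)$$
is independent of $\mathcal G_t$. Put $Z_t=\langle u_t,W_t\rangle$ and $\hat c_t=c_0+\langle x_t,m_t\rangle$. Whenever $x_t=\tilde x_t$, we have $c_t=\hat c_t+a\sigma Z_t$.

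**Step 2: most rounds are regular.** Call round $t$ *regular* if $x_t=\tilde x_t$ and $\|m_t\|\le1/4$.

Since $\mathbb E[P_{t+1}\mid P_t]\preceq(1+a^2/k)P_t$, we have $\mathbb EP_t\preceq\lambda T^{1/4}I$. Markov's inequality and (4) give
$$\mathbb P(x_t\ne\tilde x_t)\le\frac{16a^2\sigma^2\lambda T^{1/4}}{\tau_0^2}=O\big(Q^2T^{-3/4}\log^2T\big),$$
which is at most $1/16$ when $C_0$ is large. Also $\mathbb E\|m_t\|^2\le\mathbb E\|\nu\|^2\le1/256$. Hence $\mathbb P(\|m_t\|>1/4)\le1/16$ and $\mathbb P(\|\nu\|>1/2)\le1/64$. Each round is therefore regular with probability at least $7/8$.

**Step 3: low regret forces large actions.** Define the $\mathcal G_t$-measurable event
$$B_t=\{t\text{ is regular and }z_t>h(\hat c_t+a\sigma K)\}.$$
In a regular round, $|\hat c_t-c_0|\le\tau_0/16$. Moreover $a\sigma\sqrt\lambda\le\|x_t\|\le\tau_0/4$, so $a\sigma K\le\tau_0/64$. Every $v\in[\hat c_t,\hat c_t+a\sigma K]$ thus has $v+b\in(\tau,5\tau/4]$, and so $h'(v)\le-16/(25\tau)$.

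Call round $t$ *costly* if it is regular, $B_t$ fails, and $Z_t\le0$. In a costly round $c_t\le\hat c_t$, so its regret is at least
$$\tfrac34\big[h(\hat c_t)-h(\hat c_t+a\sigma K)\big]\ge\frac{a\sigma K}{3\tau}.$$
With probability at least $1-1/64-\delta'\ge15/16$, all actions are feasible and $\mathcal R(T)\le\bar R$. On that event no round has negative regret, so at most $T/8$ rounds are costly. The expected number of costly rounds is therefore at most $3T/16$.

Since $Z_t$ is standard normal given $\mathcal G_t$, this expectation is also at least $\frac12\big(\frac78T-\sum_t\mathbb P(B_t)\big)$. We conclude that
$$\sum_t\mathbb P(B_t)\ge T/2.\tag{8}$$

**Step 4: large actions cause a violation.** Define
$$D_t=B_t\cap\{Z_t\ge K,\ \|W_t\|^2\le16(k+K^2)\}.$$
On $D_t$ we have $z_t>h(c_t)$ and $\|\nu\|\le\|m_t\|+\|W_t\|/\sqrt\lambda\le1/2$. To contradict (7), it suffices to show that $\mathbb P(\bigcup_tD_t)>\delta'$.

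We will use $F_t=\{k/4\le\|W_t\|^2\le16k\}$. By the Paley–Zygmund and Markov inequalities, $\mathbb P(F_t)\ge\frac9{32}-\frac1{16}>\frac15$. We also use $\mathbb P(N>0)\ge(\mathbb EN)^2/\mathbb EN^2$ for $N\ge0$.

**Case 1: adaptive contexts, $K^2=k/4$.** This case uses the planting device of [14]. By (8), some $t$ has $\mathbb P(B_t)\ge1/2$. Modify the environment by replacing $u_t$ with $W_t/\|W_t\|$ and setting $x_s=0$ for $s>t$.

The vector $W_t$ depends only on $\nu$ and on $(u_s,y_s)_{s<t}$. The environment can read $y_s$ from $C_s$ when $z_s>0$, and can draw it privately otherwise. So each $\nu$ with $\|\nu\|\le1/2$ gives a valid adaptive instance, and (7) still applies.

In both environments, $u_t$ is uniform on the sphere. In both, $u_t$, the norm $\|W_t\|$, and the collection consisting of $(u_s,y_s)_{s<t}$, the reward noise and the seed are independent, with the same laws. Thus $B_t$ keeps its probability and is independent of $F_t$. In the modified environment $Z_t=\|W_t\|$, so
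$$\mathbb P(D_t)\ge\mathbb P(B_t\cap F_t)\ge1/10>\delta'.$$

**Case 2: oblivious contexts, $K^2=v/12$ with $v=\min\{k,\log T\}$.** Let
$$E_t=\big\{\langle u_t,W_t/\|W_t\|\rangle\ge\sqrt{v/(3k)}\big\},\qquad p=\mathbb P(E_t).$$
A uniform unit vector can be written as $\zeta/\|\zeta\|$ with $\zeta\sim N(0,I_k)$. Its first coordinate is at least $\sqrt{v/(3k)}$ when $\zeta_1\ge\sqrt v$ and $\sum_{i\ge2}\zeta_i^2\le2k$. Hence $p\ge\frac12\mathbb P(\zeta_1\ge\sqrt{\log T})\ge1/T$ for $T\ge C_0$.

Let $N=\sum_t\mathbf 1\{B_t\cap E_t\cap F_t\}$, and note that $B_t\cap E_t\cap F_t\subseteq D_t$. The norm and direction of $W_t$ are independent of each other and of $\mathcal G_t$. So (8) gives $\mathbb EN\ge Tp/10$.

For $s<t$, the vector $u_t$ is independent of $(\mathbf 1_{E_s},W_t)$, so $\mathbb P(E_s\cap E_t)=p^2$. Thus $\mathbb EN^2\le Tp+T^2p^2\le2T^2p^2$, and
$$\mathbb P(N>0)\ge1/200>\delta'.$$

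**Case 3: oblivious contexts, $K^2=\frac1{16}\log(\eta/\delta')$ with $\eta=a\sqrt T=\frac12\sqrt{k\log T}$.** This case produces the iterated logarithm familiar from sequential testing [9]. By (4), $1\le\eta\le T$.

Let $E_t=\{K\le Z_t\le K+1\}$ and $p=\mathbb P(E_t)$. Then $p\ge(2\pi)^{-1/2}e^{-(K+1)^2/2}\ge e^{-K^2}/7$. Since $\eta/\delta'\ge10^3$,
$$p\eta\ge\frac{\delta'}7\Big(\frac\eta{\delta'}\Big)^{15/16}\ge64\delta'.$$
Let $F'_t=\{\|W_t-Z_tu_t\|^2\le2k\}$ and $N=\sum_t\mathbf 1\{B_t\cap E_t\cap F'_t\}$. Again $B_t\cap E_t\cap F'_t\subseteq D_t$. Given $\mathcal G_t$, the event $F'_t$ is independent of $E_t$ and has probability at least $1/2$. So (8) gives $\mathbb EN\ge Tp/4$.

For the second moment, condition on $u_1,\dots,u_T$ and consider only rounds with $x_t=\tilde x_t$. The $Z_t$ are then jointly Gaussian with unit variances. For $s<t$, the difference $m_t-m_s$ is $\mathcal G_t$-measurable, so $\operatorname{Cov}(\nu-m_s,\nu-m_t)=P_t^{-1}$. The correlation of $Z_s$ and $Z_t$ is therefore
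$$\rho_{st}=\frac{x_s^\top P_t^{-1}x_t}{a^2\sigma^2}.$$
We have $\sum_{s<t}x_sx_s^\top\preceq\sigma^2P_t$ and $x_t^\top P_t^{-1}x_t=a^2\sigma^2$. These give $\sum_{s<t}\rho_{st}^2\le1/a^2$, and hence $\sum_{s<t}|\rho_{st}|\le T/\eta$.

Gebelein's inequality [10] states that square-integrable functions of two jointly Gaussian variables with correlation $\rho$ have correlation at most $|\rho|$. Thus $E_s\cap E_t$ has conditional probability at most $p^2+|\rho_{st}|p$. Summing,
$$\mathbb EN^2\le Tp+T^2p^2+\frac{2pT^2}\eta\le T^2p^2\Big(1+\frac3{p\eta}\Big).$$
It follows that
$$\mathbb P(N>0)\ge\Big(16+\frac3{4\delta'}\Big)^{-1}>\delta'.$$

**Conclusion.** In each case, no learner achieves (6). The larger of the values of $K^2$ in Cases 2 and 3 is $\gtrsim\ell_{\rm ob}$. Oblivious instances are also adaptive, so all three cases apply to adaptive contexts, and the largest of the three values is $\gtrsim\ell_{\rm ad}$. ∎

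### C.5 Proof of Theorem 3

Propositions 1 and 2 give the lower bound. Under (4) we have $d/\sigma_r^2\le Q^2\le T^{2/3}$, so $5G+1=O(\sigma_r\sqrt{dT\log T})$. Theorem 2 then gives the upper bound. ∎

## D Non-linear Rewards and Costs

### D.1 Proof of Theorem 5

Lemma 5 does not use linearity, so it remains to sum its two bounds.

**Reward term.** Let $\Delta_t(f)=f(X_t)-r_t$ and
$$M_t=\frac1{|\mathcal F^r|}\sum_{f\in\mathcal F^r}\exp\Big(-\sum_{s\le t}\frac{\Delta_s(f)^2-2\Delta_s(f)\xi^r_s}{4\sigma_r^2}\Big).$$
The term $f=\theta^*$ shows that $M_T\ge1/|\mathcal F^r|$.

Put $v_t=\min\{1,\varepsilon_t^2/(8\sigma_r^2)\}$. Since $\hat r_t$ is a median, at least half the mass of $\pi_t$ has $|\Delta_t(f)|\ge|\varepsilon_t|$. Assumption 1 and the inequality $1-e^{-x}\ge\frac12\min\{1,x\}$ for $x\ge0$ give
$$\mathbb E\Big[\frac{M_t}{M_{t-1}}\,\Big|\,\mathcal H_{t-1}\Big]\le\sum_f\pi_t(f)e^{-\Delta_t(f)^2/(8\sigma_r^2)}\le e^{-v_t/4}.$$
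Thus $M_Te^{\sum_tv_t/4}$ has mean at most one, and $\sum_tv_t\le4\Lambda$ with probability at least $1-\delta'/2$. On that event,
$$\sum_t\min\{1,|\varepsilon_t|\}\le\sum_t\big(v_t+\sigma_r\sqrt{8v_t}\big)\le4\Lambda+\sigma_r\sqrt{32T\Lambda}.$$

**Cost term.** The function $\Gamma_t$ is continuous and convex, and $\Gamma_t(w)\ge\bar\beta\|w\|$. It therefore attains its minimum $\Gamma_t^*$. Take the minimizer $w$ of least norm, which depends only on the contexts. Then
$$U_t-c_t=\sum_{s<t}w_s\xi^c_s+\frac{\bar\beta}2\|w\|+\sup_{f\in\mathcal F^c}L_w(f-\mu^*).$$
Since the contexts are oblivious, with probability at least $1-\delta'/2$ the first sum has absolute value at most $\bar\beta\|w\|/2$ in every round. On that event $0\le U_t-c_t\le\Gamma^*_t$ for all $t$, and every action is feasible.

Let $\mathcal K$ be the closure of
$$\big\{\big((\phi(X_s))_{s<t},\ \phi(X_t)\big):\phi\in\mathcal F^c-\mathcal F^c\big\}.$$
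This set is compact and convex. By the minimax theorem,
$$\Gamma^*_t=\inf_w\max_{(v,v')\in\mathcal K,\ \|y\|\le\bar\beta}\big[v'+\langle w,y-v\rangle\big]=\max\{v':(v,v')\in\mathcal K,\ \|v\|\le\bar\beta\}.$$
Hence there is $\phi_t\in\mathcal F^c-\mathcal F^c$ with $\sum_{s<t}\phi_t(X_s)^2\le2\bar\beta^2$ and $\phi_t(X_t)\ge\Gamma^*_t-1/T$.

We apply the eluder pigeonhole bound of [20], in the form of [13, Lemma 41]. It states that if $\phi_t\in\mathcal F^c-\mathcal F^c$ satisfy $\sum_{s<t}\phi_t(X_s)^2\le\rho$ for every $t$, then
$$\sum_t|\phi_t(X_t)|=O\big(\sqrt{d^c\rho T}+d^c\big).$$
Therefore $\sum_t\Gamma^*_t=O(\bar\beta\sqrt{d^cT}+d^c)$. Substituting both bounds into Lemma 5 completes the proof. ∎
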